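\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Quantizing an Arbitrary Finite-Variance Source\\ with a Spread Frame and Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each coefficient of a fixed frame expansion is quantized with Poisson thresholds, and the indexes are entropy coded jointly. The frame must satisfy an $\ell_1$ near-isometry condition, which holds for typical frames of large constant redundancy. We determine the code length for every finite-variance source in every dimension, up to a small relative error and an additive constant that depend on neither the source nor the dimension. The answer is a one-variable minimization, carried out separately at each source point, of the information carried by a Gaussian channel. When the total rate is large, the minimizer gives the best reconstruction error in probability, up to a small perturbation of the threshold density and an error that is small relative to rate divided by density. Asymptotically, the squared error exceeds Shannon's limit by a factor of at most $e$ for white Gaussian sources, and by $3\pi^2/16\approx1.85$ for Brownian motion.
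\end{abstract}

\section{Introduction}

How well can a vector be described by comparing its frame coefficients with thresholds that nobody designed? Goyal~\cite{Goyal} solved the scalar case for a uniform source. With many random thresholds and entropy coding, the mean-squared error is $6e^{-2(1-\gamma)}\approx2.58$ times that of a uniform quantizer. He suggested extending the analysis to frame expansions, for which mostly scaling laws were known. Here we give such an extension for a class of frames, with no density, independence, ergodicity, or high-resolution assumption on the source.

Let $\varphi_1,\ldots,\varphi_K\in\R^d$ be a frame. Sensor $k$ quantizes $\ip{\varphi_k}{X}$ using its own Poisson process of thresholds, of rate $t/K$. This is the limit of many independently dithered uniform quantizers used in parallel. The decoder knows the thresholds and the source law. The indexes are compressed jointly, or separately with Slepian--Wolf coding~\cite{SW}, so the rate is their joint entropy given the thresholds. All rates are in nats.

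The answer involves the source only through
\[
 i_x(r)=D\bigl(\,\mathrm{law}(\sqrt r\,x+Z_d)\,\big\|\,\mathrm{law}(\sqrt r\,X+Z_d)\bigr),
\]
where $Z_d\sim N(0,I_d)$ is independent of $X$. This function is nondecreasing in $r$, and $\E\, i_X(r)$ is the mutual information across a Gaussian channel. With $h_b$ the binary entropy function and $Z\sim N(0,1)$, put
\begin{equation}\label{eq:Phi}
 c=\int_{\R}h_b\bigl(\Pp(Z\le s)\bigr)\,ds\approx1.806,
 \qquad
 \Phi_t(x)=\min_{0<r\le\infty}\Bigl\{i_x(r)+\frac{c^2t^2}{2r}\Bigr\}.
\end{equation}
Here $i_x(\infty)=\sup_r i_x(r)$. Let $r_t(x)$ be the smallest minimizer.

We show that for a \emph{spread} frame and any source of finite variance, the ideal code length at $X$ is approximately $\Phi_t(X)$. The best reconstruction error is approximately $ct/r_t(X)$. The approximation errors are measured against the total rate, and the dimension plays no role. Only the thresholds are random, so one frame serves all sources, even those chosen with knowledge of the frame.

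Section~\ref{sec:model} defines spread frames and collects the tools. The rate and distortion theorems are in Section~\ref{sec:main}. Section~\ref{sec:ex} evaluates the resulting penalties, and Section~\ref{sec:disc} discusses earlier work and limitations.

\section{Spread Frames and Gaussian Side Information}\label{sec:model}

Let $\mu$ be a probability measure on $\R^d$, let $g\sim\mu$ be independent of $Z$, and write $\kappa=\sqrt{2/\pi}$. For $0\le\delta\le1/4$, call $\mu$ \emph{$\delta$-spread} if, for all $v\in\R^d$ and $b\in\R$,
\begin{equation}\label{eq:spread}
 \E\ip gv^2\le2|v|^2,\qquad
 \Bigl|\,\E|\ip gv+bZ|-\kappa\sqrt{|v|^2+b^2}\,\Bigr|\le\delta\sqrt{|v|^2+b^2}.
\end{equation}
A finite frame is identified with the uniform measure on its vectors.

The measure $N(0,I_d)$ is $0$-spread; it yields the isotropic Poisson hyperplane tessellation. Finite $\delta$-spread frames exist with $K=O(d/\delta^2)$. Indeed, draw the $\varphi_k$ independently from $N(0,I_d)$. By Jensen's inequality, symmetrization, and contraction~\cite{LT}, the largest deviation in \eqref{eq:spread} over $|v|^2+b^2=1$ has mean at most $4\sqrt{(d+1)/K}$. The first condition is the usual bound on the norm of a Gaussian matrix.

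The thresholds form a Poisson process $\Pi_t$ of pairs $(g,s)$ with intensity $t\,\mu(dg)\,ds$, coupled to increase with $t$. Each pair reports whether $\ip gX>s$. The source $X$ is independent of the thresholds and has law $P$, with $\E|X|^2<\infty$. Let $C_t(x)$ be the set of points producing the same reports as $x$. The ideal code length and the rate are
\[
 \Lambda_t=-\ln P(C_t(X)),\qquad H_t=\E\Lambda_t .
\]

For the analysis, give the decoder also $Y_r=rX+B_r$, where $B$ is an independent standard Brownian motion in $\R^d$. Let $\Ob(r,t)$ consist of $(Y_{r'})_{r'\le r}$, the thresholds $\Pi_t$, and their reports. The information density between $X$ and $\Ob(r,t)$ is
\[
 \ell(r,t)=-\ln\int_{C_t(X)}\exp\Bigl(\ip{B_r}{y-X}-\frac r2|y-X|^2\Bigr)P(dy).
\]
Put $f_x(r,t)=\E[\ell(r,t)\mid X=x]\ge0$ and $F(r,t)=\E\,\ell(r,t)=I(X;\Ob(r,t))$. Thus $\ell(0,t)=\Lambda_t$ and $f_x(r,0)=i_x(r)$.

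Let $\hat X$ and $\Sigma$ be the mean and covariance of $X$ given $\Ob(r,t)$. Define
\[
 V=|X-\hat X|^2,\qquad m=\E V,\qquad
 \omega=\E|V-m|+(\E\tr\Sigma^2)^{1/2},\qquad
 \theta=\sqrt\omega+\delta\sqrt m .
\]
All of these depend on $(r,t)$, and $m$ is nonincreasing in both arguments. We use three standard identities for $r'>r>0$~\cite{GSV,PP,VW}:
\begin{gather}
 \partial_rF=m/2,\qquad \partial_rm=-\E\tr\Sigma^2,\label{eq:immse}\\
 \ell(r',t)-\ell(r,t)=\frac12\int_r^{r'}V\,du+\int_r^{r'}\ip{X-\hat X}{dB_u}.\label{eq:ito}
\end{gather}
In particular, $F$ is concave in $r$, and $m(r,t)\le2F(r,0)/r$. Below, $C$ denotes an absolute constant whose value may change.

\begin{lemma}\label{lem:one}
Let $\mu$ be $\delta$-spread and let $g\sim\mu$ be independent of everything else. Let $G$ be the distribution function of $\ip g{X-\hat X}$ given $\Ob(r,t)$ and $g$, and let $G_0$ be that of $N(0,m)$. Then $F(r,\cdot)$ is absolutely continuous with derivative $J=\E\int h_b(G(s))\,ds$, and
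\begin{align}
 J&\le C\sqrt m, & \E(\ell-f_X)^2&\le rm+Ct\sqrt m,\label{eq:crude}\\
 \E\int(G-G_0)^2ds&\le C\theta, & |J-c\sqrt m|&\le Cm^{5/12}\theta^{1/6}.\label{eq:clt}
\end{align}
\end{lemma}

\begin{IEEEproof}
Any point that is cut off from $X$ is cut off by a first threshold, so $\ell(r,\cdot)$ increases only by jumps. A new threshold adds minus the logarithm of the posterior probability of its report. Mecke's formula~\cite{LP} now gives the derivative $J$.

Apply the Gaussian and Poisson Poincar\'e inequalities~\cite{LP} conditionally on $X$. Since $\nabla_{B_r}\ell=X-\hat X$, they give
\[
 \E(\ell-f_X)^2\le rm+t\,\E\int\zeta(G(s))\,ds,\qquad
 \zeta(p)=p\ln^2p+(1-p)\ln^2(1-p).
\]
Both $h_b$ and $\zeta$ vanish at $0$ and $1$ and are H\"older continuous with exponent $3/4$. Chebyshev's inequality gives $\E|G(s)-1_{s\ge0}|\le\min(1,2m/s^2)$. Jensen's inequality and integration in $s$ prove \eqref{eq:crude}.

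For independent $\xi,\xi'\sim G$ and $\xi_0,\xi_0'\sim G_0$, the energy identity~\cite{SR} states that
\begin{equation}\label{eq:energy}
 \int(G-G_0)^2ds=\E|\xi-\xi_0|-\tfrac12\E|\xi-\xi'|-\tfrac12\E|\xi_0-\xi_0'| .
\end{equation}
Let $X'$ be a conditionally independent sample from the posterior. Averaging \eqref{eq:energy} and using \eqref{eq:spread},
\begin{align*}
 \E\int(G-G_0)^2ds
 &\le(\kappa+\delta)\E\sqrt{V+m}-\frac{\kappa-\delta}2\,\E|X-X'|-\frac\kappa2\sqrt{2m}\\
 &\le\frac\kappa2\bigl(\sqrt{2m}-\E|X-X'|\bigr)+C\delta\sqrt m .
\end{align*}
Expanding the square and using $\E\ip{X-\hat X}{X'-\hat X}^2=\E\tr\Sigma^2$ gives $\E\bigl||X-X'|^2-2m\bigr|\le2\omega$. Hence $\sqrt{2m}-\E|X-X'|\le\sqrt{2\omega}$, which proves the first bound in \eqref{eq:clt}.

Finally, $\int h_b(G_0)\,ds=c\sqrt m$. Use H\"older's inequality on $|s|\le T$ and Chebyshev's inequality elsewhere to get
\[
 |J-c\sqrt m|\le C\,\E\int|G-G_0|^{3/4}ds\le CT^{5/8}\theta^{3/8}+Cm^{3/4}T^{-1/2}.
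\]
Take $T=m^{2/3}\theta^{-1/3}$; the case $m=0$ is trivial.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
If $\mu$ is $\delta$-spread and $X'$ is a conditionally independent sample of $X$ given $\Ob(0,t)$, then $(\kappa-\delta)\,t\,\E|X-X'|\le H_t$.
\end{lemma}

\begin{IEEEproof}
Points $x$ and $y$ share a cell with probability $p(x,y)=\exp(-t\,\E|\ip g{x-y}|)$. Relative to independent $X$, $X'$, and $\Pi_t$, the joint law has density $1\{X'\in C_t(X)\}e^{\Lambda_t}$. Hence $\E[e^{-\Lambda_t}/p(X,X')]\le1$. Apply Jensen's inequality and \eqref{eq:spread}.
\end{IEEEproof}

Lemma~\ref{lem:one} is sharp only when $V$ is concentrated, and this can fail for a general source. The next lemma restores concentration by splitting the source into classes, at only a logarithmic cost in entropy. Replacing $X$ by $tX$ reduces any threshold density to $1$, so we write $\Phi=\Phi_1$.

Let $n(x)\ge\Phi(x)+2$ be a measurable integer-valued function with $\E\,n(X)<\infty$. By decreasing a near-minimizer in \eqref{eq:Phi}, choose $\bar r(x)$ such that $c^2/(2\bar r(x))$ is a positive integer and
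\begin{equation}\label{eq:rbar}
 i_x(\bar r(x))+\frac{c^2}{2\bar r(x)}\le\Phi(x)+2 .
\end{equation}
Since $c^2>2$, we have $\bar r(x)\ge1/n(x)$, and so $i_x(1/n(x))\le n(x)$.

For a set $w$ of positive probability, let $P_w=P(\cdot\mid w)$ and $\lambda_w=-\ln P(w)$. \emph{When we work on $w$, the quantities $\ell,F,m,J,\omega,\theta$ and all expectations refer to the source $P_w$. The quantities $\Lambda_t,i_x,f_x,\Phi$ always refer to $P$.}

Let $\ell^P$ be the information density for $P$. Then $\ell^P-\ell\le\lambda_w$, and the mean of this difference on $w$ is a relative entropy. Therefore
\begin{equation}\label{eq:compare}
 0\le\E\,\ell^P-F\le\lambda_w,\qquad \E|\ell^P-\ell|\le2\lambda_w .
\end{equation}
If $n(x)$ equals a constant $n$ on $w$, then \eqref{eq:compare}, \eqref{eq:immse}, and \eqref{eq:crude} give
\begin{equation}\label{eq:apriori}
 F(1/n,0)\le n,\qquad m(\eta/n,0)\le2n^2/\eta\quad(0<\eta\le1),\qquad F(1/n,2)\le Cn .
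\end{equation}

\begin{lemma}\label{lem:classes}
For each $\epsilon\in(0,1)$ there are $\eta\in(0,\epsilon/2)$, $\delta\in(0,\epsilon/4)$, and $C_*$, depending only on $\epsilon$, with the following property. For every $\delta$-spread $\mu$ and every $P$ and $n(\cdot)$ as above, there is a countable partition whose class label $W$ satisfies
\[
 H(W)\le C_*\ln\E\,n(X),
\]
and on whose classes $n$, $\bar r$, and $\lfloor\Phi\rfloor$ are constant. Call a class $w$ \emph{regular} if $n\ge C_*(1+\lambda_w)$. On a regular class, with $A=[\eta/n,2\eta/n]$:

(a) For $r\in A$ and $t\in[1/2,2]$, we have $F(r,t)-F(0,t)\le\epsilon n$ and $\E|\Lambda_t-F(r,t)|\le\epsilon n$.

(b) For $t\in[0,2]$, we have $\displaystyle\frac1{|A|}\int_{\eta/n}^{2/(\epsilon n)}\bigl(\theta+|J-c\sqrt m|\bigr)(r,t)\,dr\le\epsilon n$.
\end{lemma}

The proof is in the Appendix.

\section{Rate and Distortion for an Arbitrary Source}\label{sec:main}

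\begin{theorem}\label{thm:rate}
For every $\epsilon>0$ there are $\delta>0$ and $C_\epsilon$ such that
\[
 \E\,|\Lambda_t-\Phi_t(X)|\le\epsilon\,\E\Phi_t(X)+C_\epsilon
\]
for every dimension $d$, every $\delta$-spread $\mu$, every source with $\E|X|^2<\infty$, and every $t>0$. In particular, the same bound holds for $|H_t-\E\Phi_t(X)|$.
\end{theorem}

\begin{IEEEproof}
Take $t=1$ and $\epsilon<1$, and apply Lemma~\ref{lem:classes} with $n(x)=\lceil\Phi(x)\rceil+2$. It suffices to show that on every class
\begin{equation}\label{eq:goal}
 \E|\Lambda_1-\Phi(X)|\le C\epsilon n+C_\epsilon(1+\lambda_w).
\end{equation}
Indeed, the average of $\lambda_w$ is $H(W)$, which is at most logarithmic in $\E\Phi(X)+3$. Averaging \eqref{eq:goal} and renaming the constants then gives the theorem.

On a class that is not regular, $\E\Lambda_1\le Cn+\lambda_w$ by \eqref{eq:compare} and \eqref{eq:apriori}. Also $\Phi\le n<C_*(1+\lambda_w)$, so \eqref{eq:goal} holds.

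Now fix a regular class, and put $\Psi(r)=F(r,0)+c^2/(2r)$. By \eqref{eq:rbar} and \eqref{eq:compare}, every $x$ in the class satisfies
\begin{equation}\label{eq:Psi}
 \Phi(x)-1-\lambda_w\le\inf_r\Psi(r)\le\Psi(\bar r)\le\Phi(x)+3 .
\end{equation}
Let $\bar F$ be the average of $F(r,1)$ over $r\in A$. In view of \eqref{eq:Psi} and Lemma~\ref{lem:classes}(a), it remains to prove
\begin{equation}\label{eq:sandwich}
 \inf_r\Psi(r)-C\epsilon n\le\bar F\le\Psi(\bar r)+C\epsilon n .
\end{equation}

We exchange thresholds for Gaussian side information in $L$ steps. Let $t_k=k/L$, $b=1/(\epsilon n)$, and
\[
 e_k(r)=\Bigl|F(r,t_{k+1})-F(r,t_k)-\frac cL\sqrt{m(r,t_k)}\Bigr|,\qquad 0\le k<L .
\]
Since $m$ is monotone in $t$,
\[
 \sum_ke_k(r)\le\int_0^1|J-c\sqrt m|(r,t)\,dt+\frac cL\sqrt{m(r,0)} .
\]
So for all large $L$, Lemma~\ref{lem:classes}(b) gives
\begin{equation}\label{eq:errors}
 \frac1{|A|}\sum_k\int_{\eta/n}^{2/(\epsilon n)}e_k(r)\,dr\le2\epsilon n .
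\end{equation}

\emph{Lower bound.} Start from $u_L=r\in A$ and define, for $k=L-1,\ldots,0$,
\[
 m_k=m(u_{k+1},t_k),\qquad s_k=\min\{b,\,c/\sqrt{m_k}\},\qquad u_k=u_{k+1}+s_k/L .
\]
All $u_k$ lie in $[\eta/n,2/(\epsilon n)]$. By concavity in $r$,
\begin{align*}
 F(u_{k+1},t_{k+1})-F(u_k,t_k)
 &\ge\frac1L\Bigl(c\sqrt{m_k}-\frac{s_km_k}2\Bigr)-e_k(u_{k+1})\\
 &\ge\frac1L\Bigl(\frac{c^2}{2s_k}-\frac{c^2}{2b}\Bigr)-e_k(u_{k+1}).
\end{align*}
For the second step, note that $c\sqrt{m_k}-s_km_k/2$ equals $c^2/(2s_k)$ if $s_k<b$, and is nonnegative if $s_k=b$. Let $\bar s$ be the mean of the $s_k$, so that $u_0\ge\bar s$. Summing and using convexity of $1/s$,
\[
 F(r,1)\ge\Psi(\bar s)-\frac{c^2}{2b}-\sum_ke_k(u_{k+1}).
\]
Each $s_k$ is a nondecreasing function of $u_{k+1}$. Hence $u_k(r')-u_k(r)\ge r'-r$ for $r'>r$, and the image of Lebesgue measure on $A$ under $u_k$ is dominated by Lebesgue measure. Averaging over $r$ and applying \eqref{eq:errors} gives the left side of \eqref{eq:sandwich}.

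\emph{Upper bound.} Use the constant slope $s=\min(\bar r,b)\ge1/n$, so that $u_k=r+s(1-t_k)$. Concavity in $r$ and the inequality $c\sqrt m-sm/2\le c^2/(2s)$ give
\[
 F(u_{k+1},t_{k+1})-F(u_k,t_k)\le\frac{c^2}{2sL}+e_k(u_{k+1})
 +\frac s{2L}\bigl[m(u_{k+1},t_k)-m(u_k,t_k)\bigr].
\]
Since $m$ is bounded and monotone in $r$, the last term averages over $A$ to $O(L^{-2})$, uniformly in $k$. Sum, average, and let $L\to\infty$ to get
\[
 \bar F\le F(s+2\eta/n,0)+\frac{c^2}{2s}+2\epsilon n .
\]
By \eqref{eq:immse} and \eqref{eq:apriori}, $F(s+2\eta/n,0)\le F(\bar r,0)+2\eta n$. Also $1/s\le1/\bar r+\epsilon n$. This proves the right side of \eqref{eq:sandwich}.
\end{IEEEproof}

One example shows that both the pointwise minimization and a condition on the frame are needed. Let $X=0$ with probability $1/2$, and otherwise let $X$ be a uniformly chosen standard basis vector. As $d\to\infty$, $i_x(r)$ tends to $0$ at the origin and to $r/2$ at a basis vector. Thus $\E\Phi_t(X)\to ct/2$. Averaging $i_x$ before minimizing would give the wrong value $ct/\sqrt2$. For the same source, the tight frame formed by $\sqrt d$ times the standard basis has $H_t\le t\sqrt d\,h_b(1/(2d))\to0$.

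We turn to distortion. A \emph{decoder} is a function $\tilde X$ of the thresholds $\Pi_t$ and their reports, and it may depend on $P$. Lemma~\ref{lem:small} suggests measuring errors in units of rate divided by $t$. The minimizer $r_t(x)$ can jump as $t$ varies, so the two bounds below use slightly different densities.

\begin{theorem}\label{thm:dist}
For every $\epsilon\in(0,1/2)$ there are $\delta>0$ and $n_\epsilon$ such that the following holds in every dimension. Let $\mu$ be $\delta$-spread, $\E|X|^2<\infty$, $t>0$, and $n\ge\max\{\E\Phi_t(X),n_\epsilon\}$. Then some decoder satisfies
\[
 \Pp\Bigl(|X-\tilde X|\le\frac{ct}{r_{(1-\epsilon)t}(X)}+\frac{\epsilon n}t\Bigr)\ge1-\epsilon,
\]
and every decoder satisfies
\[
 \Pp\Bigl(|X-\tilde X|\ge\frac{ct}{r_{(1+\epsilon)t}(X)}-\frac{\epsilon n}t\Bigr)\ge1-\epsilon .
\]
\end{theorem}

\begin{IEEEproof}
Scale the given density to $1$, and let $t$ again denote a variable. Put $\bar n=\lceil8n/\epsilon\rceil+3$ and $n(x)=\max\{\bar n,\lceil\Phi(x)\rceil+2\}$. Apply Lemma~\ref{lem:classes} and Theorem~\ref{thm:rate} with a parameter $\epsilon'$ much smaller than $\epsilon^2$. Then $H(W)\le C_*\ln(2\bar n)$.

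Call a class \emph{good} if it is regular and $n(x)=\bar n$ on it. By Markov's inequality for $\Phi(X)$ and for $\lambda_W$, the class $W$ is good with probability at least $1-\epsilon/4$ when $n$ is large. Let $r$ be uniform on $A=[\eta/\bar n,2\eta/\bar n]$ and independent of everything else.

The estimates below are made on the event that the classes involved are good. We write $o(n)$ for a random variable whose ratio to $n$ tends to zero in probability as $n\to\infty$ and then $\epsilon'\to0$. This convergence is uniform in the source, frame, and decoder.

Since $\Phi_t\le4\Phi$ for $t\le2$, Theorem~\ref{thm:rate} and Lemma~\ref{lem:classes}(a) give
\[
 F(r,t)=\Phi_t(X)+o(n),\qquad t\in\{1-\epsilon,\,1,\,1+\epsilon\}.
\]
Lemma~\ref{lem:classes}(b) gives $\int_0^2|J-c\sqrt m|\,dt=o(n)$, and also $\theta(r,t)=o(n)$ at any deterministic $t\le2$. From \eqref{eq:Phi},
\[
 \Phi_{1+\epsilon}-\Phi_1\ge\frac{c^2\epsilon}{r_{1+\epsilon}},\qquad
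 \Phi_1-\Phi_{1-\epsilon}\le\min\Bigl\{\frac{c^2\epsilon}{r_{1-\epsilon}},\,\bar n\Bigr\}.
\]
Integrate $J$ over $[1,1+\epsilon]$ and over $[1-\epsilon,t]$, and use monotonicity of $m$. For any deterministic $t\in[1-\sqrt{\epsilon'},1]$ this gives
\begin{equation}\label{eq:mbounds}
 \sqrt{m(r,1)}\ge\frac c{r_{1+\epsilon}(X)}-o(n),\qquad
 \sqrt{m(r,t)}\le\min\Bigl\{\frac c{r_{1-\epsilon}(X)},\,\frac{\bar n}{c\epsilon}\Bigr\}+o(n).
\end{equation}

\emph{Converse.} Let $\hat X$ be the posterior mean given $r$, $W$, and $\Ob(r,1)$. Let $v$ be a unit vector parallel to $\tilde X-\hat X$, which is determined by the same data. Then
\[
 |X-\tilde X|^2\ge V-\ip{X-\hat X}v^2 .
\]
Given $(r,W)$, both $|V-m|$ and $\ip{X-\hat X}v^2$ have mean at most $\omega\le\theta^2$. So $|X-\tilde X|\ge\sqrt{m(r,1)}-o(n)$, and \eqref{eq:mbounds} proves the second claim.

\emph{Achievability.} We must remove the side information. Let $S$ consist of $r$, $W$, and, when $W$ is good, $Y_r$. Put $\Gamma(t)=I(X;S\mid\Ob(0,t))$. For large $n$, Lemma~\ref{lem:classes}(a) gives
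\[
 \Gamma(1-\sqrt{\epsilon'})\le H(W)+\epsilon'\bar n\le2\epsilon'\bar n .
\]
Let $G_S$ and $\bar G$ be the distribution functions of $\ip gX$ given $(g,\Ob(0,t))$, with and without $S$. Lemma~\ref{lem:one} and $h_b''\le-4$ show that, for almost every $t$,
\[
 -\Gamma'(t)=\E\int\bigl[h_b(\bar G)-h_b(G_S)\bigr]ds\ge2\,\E\int(G_S-\bar G)^2ds .\]
Since $\Gamma\ge0$, some deterministic $t\in[1-\sqrt{\epsilon'},1]$ has $\E\int(G_S-\bar G)^2ds\le\sqrt{\epsilon'}\,\bar n$.

The decoder thins its thresholds to obtain $\Ob(0,t)$. It draws a fictitious $S'$ from the conditional law of $S$ given $\Ob(0,t)$. It then outputs the posterior mean $\hat X'$ computed from $(S',\Ob(0,t))$. This pair has the same law as $(S,\Ob(0,t))$, so both classes are good with probability at least $1-\epsilon/2$.

Let $\hat X,m$ correspond to $S$ and let $m'$ correspond to $S'$. Consider the squared $L^2$ distance between the distribution functions of
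\[
 N(\ip g{\hat X},m)\quad\text{and}\quad N(\ip g{\hat X'},m').
\]
By \eqref{eq:clt} and the triangle inequality through $G_S$, $\bar G$, and $G_{S'}$, its average over $g$ is $o(n)$. By \eqref{eq:energy} and \eqref{eq:spread}, that average is at least
\[
 (\kappa-\delta)\sqrt{|\hat X-\hat X'|^2+m+m'}-\kappa\sqrt{m+m'} .
\]
By \eqref{eq:mbounds}, $\sqrt m$ and $\sqrt{m'}$ are at most $\bar n/(c\epsilon)+o(n)$. Since $\delta<\epsilon'$, it follows that $|\hat X-\hat X'|=o(n)$. Thus
\[
 |X-\hat X'|\le\sqrt V+o(n)=\sqrt m+o(n),
\]
and \eqref{eq:mbounds} proves the first claim for a randomized decoder. Some fixed value of its random seed does at least as well.
\end{IEEEproof}

\section{The Penalty for Random Thresholds}\label{sec:ex}

The formulas simplify when $i_X$ concentrates. In the next statement the normalization $n$ need not be related to the dimension.

\begin{corollary}\label{cor:stable}
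Let $X_n$ be finite-variance sources, each quantized at density $t=\tau n$ with a $\delta_n$-spread frame, where $\tau>0$ and $\delta_n\to0$. Suppose that $i_{X_n}(n\rho)/n$ converges in $L^1$ to a finite constant $I(\rho)$ for each $\rho>0$. Then
\[
 H_t/n\to R=\min_{0<\rho\le\infty}\Bigl\{I(\rho)+\frac{c^2\tau^2}{2\rho}\Bigr\}.
\]
If the minimizer $\rho$ is unique, put $D=c^2\tau^2/\rho^2$. Then there are decoders whose squared error tends to $D$ in probability. For any decoders and any $D'<D$, the probability of squared error below $D'$ tends to zero. If in addition $\rho<\infty$, then
\begin{equation}\label{eq:RD}
 D=2I'(\rho),\qquad R=I(\rho)+\tfrac12\rho D\le2I(\rho).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The limit $I$ is concave, hence continuous on $(0,\infty)$. Each $i_x$ is monotone, so convergence on finite grids gives $\Phi_t(X_n)/n\to R$ in probability. Domination by the objective at $\rho=1$ gives convergence in $L^1$, and Theorem~\ref{thm:rate} applies.

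When the minimizer is unique, the same grid argument shows that $r_{(1\pm\epsilon)t}(X_n)/n$ tends to it in probability as $n\to\infty$ and then $\epsilon\to0$. Now apply Theorem~\ref{thm:dist}.

A concave function plus a smooth function is differentiable at an interior minimum. This gives $D=2I'(\rho)$, and concavity gives $\rho I'(\rho)\le I(\rho)$.
\end{IEEEproof}

By \eqref{eq:RD}, the quantizer has the distortion of a Gaussian channel and pays $\rho D/2$ more than that channel's mutual information.

For a centered Gaussian source with covariance eigenvalues $\lambda_j$, computing in the eigenbasis gives
\[
 i_x(r)=\frac12\sum_j\Bigl[\ln(1+r\lambda_j)+\frac{r(x_j^2-\lambda_j)}{1+r\lambda_j}\Bigr].
\]
The variance of $i_X(r)$ is at most its mean, so convergence of the normalized mean suffices in Corollary~\ref{cor:stable}. In both examples below, the minimizer is unique and finite.

\emph{White Gaussian source.} For $X_n\sim N(0,I_n/n)$ we have $I(\rho)=\frac12\ln(1+\rho)$, so
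\[
 R=\tfrac12\ln(1/D)+\tfrac12(1-D),\qquad0<D<1 .
\]
At a given rate, the distortion is $e^{1-D}$ times Shannon's limit. At high rate the loss tends to $\frac12\log_2e\approx0.721$ bit per dimension. Relative to entropy-coded uniform quantization, this is a distortion factor of $6/\pi\approx1.91$, compared with $2.58$ in the scalar case~\cite{Goyal}.

\emph{Brownian motion on $[0,1]$.} Let $X_n$ be $\sqrt n$ times the first $n^2$ Karhunen--Lo\`eve coefficients of the path. The discarded coefficients contribute negligibly. From
\[
 \sum_{j\ge1}\ln\Bigl(1+\frac r{\pi^2(j-1/2)^2}\Bigr)=\ln\cosh\sqrt r
\]
we get $I(\rho)=\sqrt\rho/2$, and \eqref{eq:RD} gives $RD=3/8$. So $H$ nats describe the path with squared $L^2$ error asymptotic to $3/(8H)$ in probability. Reverse water-filling gives $2/(\pi^2H)$ for Shannon's limit. The penalty is $3\pi^2/16$, although the rate per coordinate tends to zero.

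\emph{Any source of finite variance.} Let $R_X(D)$ be the rate--distortion function for total squared error. Conditioning on the output of a test channel gives $\E\,i_X(r)\le R_X(D)+rD/2$. Hence
\[
 \E\Phi_t(X)\le R_X(D)+ct\sqrt D .
\]
Fix $\epsilon>0$ and $D>0$, and take $t=R_X(D)/(c\sqrt D)$. If $\delta$ is small enough and $R_X(D)$ is large enough, in terms of $\epsilon$ alone, then Theorem~\ref{thm:rate} gives $H_t\le(2+\epsilon)R_X(D)$. Since $2c/\kappa<4.6$, Lemma~\ref{lem:small} shows that a posterior sample has mean Euclidean error at most $4.6\sqrt D$.

\section{Discussion}\label{sec:disc}

Earlier analyses of quantized frame expansions give the order of the distortion as the redundancy grows~\cite{GVT,RG,PW}. Baccelli and O'Reilly~\cite{BO} study isotropic Poisson hyperplanes as a compressor of stationary data, through expected cell volumes and radii. Ziv's bound~\cite{Ziv} and its distributed version~\cite{RM} apply to general sources. They allow a loss of $0.754$ bit per quantized coordinate, which can far exceed the total rate.

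The closest exact results are the replica formulas of Reeves and Pfister~\cite{RP} and Barbier \emph{et al.}~\cite{BKMMZ}. These concern independent source coordinates and a random matrix independent of the source, with the number of measurements proportional to the dimension. Certain layered sources are treated in~\cite{Gabrie}. Reeves~\cite{Reeves} proposed summarizing more general sources by their Gaussian-channel information. For general sources, Jalal \emph{et al.}~\cite{Jalal} bound the number of Gaussian measurements needed for recovery up to constant factors. Theorems~\ref{thm:rate} and~\ref{thm:dist} give sharp constants for a fixed frame, uniformly over sources and dimensions. As the example in Section~\ref{sec:main} shows, the usual averaged form of the formula is false in this generality.

Several ingredients are borrowed. The path in the lower bound is a discrete form of the adaptive interpolation of Barbier and Macris~\cite{BM}. Gaussian approximation of one additional measurement is used in~\cite{RP}. The partition in Lemma~\ref{lem:classes} is in the spirit of information-spectrum slicing~\cite{Han}, and the removal of $S$ resembles Montanari's pinning argument~\cite{Mont}. The number $\kappa/c\approx0.442$ is familiar from the Bayes learning curve of the perceptron~\cite{OH}.

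The results have three limitations. First, the errors are relative to the total rate, so they do not resolve constant losses in a fixed dimension at arbitrarily high resolution. Second, Theorem~\ref{thm:dist} controls distortion in probability rather than in mean square, and its decoder need not be efficient. Third, the frame must be spread. We have not determined whether Goyal's factor $2.58$ bounds the high-resolution penalty of every unit-norm tight frame.

\appendix[Proof of Lemma~\ref{lem:classes}]

We choose $\eta$ first, then an integer $N$, and finally $\delta$ and $C_*$.

\emph{Step 1: Weak side information costs little.} Work on any set on which $n(x)=n$, and let $t\in[1/2,2]$ and $r\in A$. Let $X'$ be a posterior sample given $\Ob(0,t)$, drawn independently of $B$. For $\beta>1$, let $\mathcal E=\{|X-X'|>\beta n\}$. Lemma~\ref{lem:small} and \eqref{eq:apriori} give $\Pp(\mathcal E)\le C/\beta$. Also,
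\[
 F(r,t)-F(0,t)=I(X;Y_r\mid\Ob(0,t),X')\le\ln2+I(X;Y_r\mid\Ob(0,t),X',1_{\mathcal E}).
\]
Off $\mathcal E$, the source lies within $\beta n$ of a known point, so the conditional information is at most $r\beta^2n^2/2$. On $\mathcal E$, it is at most the conditional mean of $i_X(r)$, by using the output law under $P$ as a reference measure. That mean is at most $n$, because $r\le1/n$. Thus
\begin{equation}\label{eq:side}
 F(r,t)-F(0,t)\le\ln2+(\eta\beta^2+C/\beta)n\le\ln2+\epsilon n/4,
\end{equation}
once $\beta$ and then $\eta$ are chosen in terms of $\epsilon$.

From now on, $C'$ denotes a constant depending only on $\epsilon$ and $\eta$. Put $\bar m=2n^2/\eta$. By \eqref{eq:apriori} and concavity,
\begin{equation}\label{eq:box}
 m(r,t)\le\bar m,\qquad F(r,t)\le C'n\qquad\text{for }\ \eta/n\le r\le3/(\epsilon n),\ \ 0\le t\le2 .
\end{equation}

\emph{Step 2: The partition.} For each $n$, cover $[\eta/n,2/(\epsilon n)]$ by consecutive intervals $[v_j,v_{j+1}]$ of length $h=\eta/(Nn)$, starting at $v_0=\eta/n$. Their number is at least $N$ and does not depend on $n$. Let the label of $x$ consist of the integers
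\[
 n(x),\qquad \frac{c^2}{2\bar r(x)},\qquad\lfloor\Phi(x)\rfloor,\qquad
 \lfloor f_x(v_j,k/N^2)\rfloor\quad(\text{all } j,\ \ 0\le k\le2N^2),
\]
using the grid that belongs to $n(x)$.

The first three entries are at most $n(x)$. For the others, apply \eqref{eq:compare} and \eqref{eq:box} on the sets $\{n(x)=n\}$. Each such entry has mean at most $C'\,\E\,n(X)+H(n(X))$. A nonnegative integer variable with mean $a$ has entropy at most $1+\ln(1+a)$. Since $n(X)\ge2$, we get $H(W)\le C_*\ln\E\,n(X)$ when $C_*$ is large in terms of $\epsilon$ and $N$.

\emph{Step 3: Concentration of $\ell$.} Fix a regular class. At a grid point, $f_X$ varies by at most $1$ over the class. By \eqref{eq:compare}, $\E\bigl|\E[\ell\mid X]-f_X\bigr|\le2\lambda_w$. Together with \eqref{eq:crude} and \eqref{eq:box}, this gives
\[
 \E|\ell-F|\le C'\sqrt n+4\lambda_w+2 .
\]
Between grid values of $t$, the variable $\ell$ is nondecreasing, with mean increase at most $C\sqrt{\bar m}/N^2$. For $C_*$ large in terms of $\epsilon$ and $N$, it follows that
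\begin{equation}\label{eq:conc}
 \E|\ell(v_j,t)-F(v_j,t)|\le C'n/N^2\qquad\text{for all } j \text{ and all } t\in[0,2].
\end{equation}

The first claim in (a) follows from \eqref{eq:side}. For the second, consider the conditional information density $\iota=\ell(v_0,t)-\ell(0,t)$. It satisfies $\E e^{-\iota}\le1$, so $\E|\iota|\le\E\iota+2$. Hence, for $r\in A$,
\begin{align*}
 \E|\Lambda_t-F(r,t)|
 &\le2\lambda_w+\E|\iota|+C'n/N^2+F(r,t)-F(v_0,t)\\
 &\le2\lambda_w+2+C'n/N^2+F(r,t)-F(0,t).
\end{align*}
By \eqref{eq:side}, this is at most $\epsilon n$ for large $N$ and $C_*$.

\emph{Step 4: Concentration of $V$.} Fix $t\in[0,2]$ and suppress it from the notation. Put $d_j=m(v_j)-m(v_{j+1})$, so that $\sum_jd_j\le\bar m$. For $r,r'\in[v_j,v_{j+1}]$, orthogonality of conditional means gives $\E|\hat X_r-\hat X_{r'}|^2\le d_j$. Therefore
\[
 \E|V_r-V_{r'}|\le2\sqrt{\bar m\,d_j}.
\]
Let $\bar V$ be the average of $V_r$ over this interval. The stochastic integral in \eqref{eq:ito} has mean zero and variance at most $h\bar m$. So \eqref{eq:ito} and \eqref{eq:conc} give
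\[
 \E|\bar V-\E\bar V|\le\frac{C'n}{hN^2}+2\sqrt{\bar m/h}.
\]
Consequently, for $r\in[v_j,v_{j+1}]$,
\[
 \E|V_r-m(r)|\le4\sqrt{\bar m\,d_j}+C'n^2\bigl(N^{-1}+\sqrt{N/n}\bigr).
\]

Now average over the union of the intervals, whose length is at least $1/n$. By the Cauchy--Schwarz inequality, the average of $\sqrt{\bar m\,d_j}$ is at most $\bar m/\sqrt N$. By \eqref{eq:immse}, the average of $(\E\tr\Sigma^2)^{1/2}$ is at most $\sqrt{n\bar m}$. Thus $\omega$ has average at most $C'n^2a$, where
\[
 a=N^{-1/2}+\sqrt{N/n}.
\]
Jensen's inequality and \eqref{eq:clt} bound the averages of $\theta$ and $|J-c\sqrt m|$ by $C'n(\sqrt a+\delta)$ and $C'n(\sqrt a+\delta)^{1/6}$, respectively. The union has length at most $C'|A|$. Taking $N$ large, then $\delta$ small and $C_*$ large, proves (b). \hfill$\blacksquare$

\end{document}
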